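# Almost Exhaustive Balance Sets – The Role of the Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

A balance set is exhaustive if every choice of proportions among the deviations from global optimality is realized by a balance point. We ask what fraction of all proportions can be realized in an unbalanced problem with $m$ smooth, strongly convex objectives. We assume common Hessian bounds of ratio $\kappa$ and a compact convex feasible set that contains the unconstrained minimizers. The number of variables is arbitrary.

The main result is that, as $m\to\infty$, the least $\kappa$ permitting a fixed fraction strictly between 0 and 1 has order $m^2/\log m$. For large $m$ and $\kappa\le\exp(m^{1/3})$, the smallest possible fraction of missed proportions has order $\min\{1,m^2/(\kappa\log(\kappa m))\}$. The matching examples are quadratic and have exponentially many variables.

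Under the same assumptions, the realized fraction never exceeds $(2\kappa/(m-1))^{m-1}$, which is sharp up to a constant factor for fixed $\kappa$ and large $m$. For uniformly random proportions, on average only $O(\sqrt{\kappa\log m})$ criteria attain their prescribed deviation.

## 1 Introduction

In Galperin's balance space approach [5], a solution of a multicriteria problem is judged by its deviations from the individual global minima. A decision maker may prescribe proportions among these deviations, and Ehrgott [3] studied when all proportions lead to balance points. For two criteria, connectedness of the balance set is enough. For more criteria he obtained a sufficient condition, noted that it is very restrictive, and asked for improvements. We determine how far an approximate improvement can go for smooth, strongly convex objectives.

The remainder of this section contains the definitions and a discussion of earlier work. Section 2 introduces multipliers for the min-max problem. Section 3 gives a volume bound that is sharp in order for a fixed condition number. Section 4 bounds the number of criteria that attain their prescribed deviation. A matching construction and the main theorem follow in Section 5, and open questions in Section 6.

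Let $X\subset\mathbb R^n$ be compact, let $m\ge2$, and consider

$$\min_{x\in X} f(x)=(f_1(x),\dots,f_m(x)) \tag{1}$$

with continuous objectives. Put $c_i^0=\min_X f_i$. The problem is *unbalanced* if no point attains all these minima. The *balance set* $\Upsilon$ consists of the componentwise minimal points of $f(X)-c^0$, so it is a translate of the Pareto front [4]. For a positive weight vector $\lambda$, the *apportioned balance number* is given by

$$\eta_0(\lambda)=\min_{x\in X}\max_{1\le i\le m}\frac{f_i(x)-c_i^0}{\lambda_i}, \tag{2}$$

see [3, Theorem 2]. Let $\Lambda=\{\lambda\ge0:\sum_i\lambda_i=1\}$.

**Definition 1** *A positive vector $\lambda$ is exact if $\eta_0(\lambda)\lambda\in\Upsilon$. The set of exact vectors in $\Lambda$ is denoted by $W$, and its volume relative to $\Lambda$ by $|W|$.*

Equivalently, $\lambda$ is exact if its ray meets $\Upsilon$. An exhaustive balance set in the sense of [3] has $|W|=1$.

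**Definition 2** *Let $\kappa\ge1$. An unbalanced problem (1) with convex $X$ is $\kappa$-conditioned if*

1. *all $f_i$ belong to $C^2(\mathbb R^n)$ and satisfy $\mu I\preceq\nabla^2f_i\preceq\kappa\mu I$ for a common $\mu>0$,*
2. *the unconstrained minimizer $a_i$ of each $f_i$ lies in $X$.*

*We write $V(m,\kappa)$ for the supremum of $|W|$ over all such problems with $m$ criteria and any number of variables.*

For these problems $\Upsilon$ is compact and connected, and $\Upsilon+\mathbb R^m_+$ is convex. Hence $V(2,\kappa)=1$ by [3, Theorem 3], and the first two hypotheses of [3, Theorem 5] always hold. The third requires $\Upsilon$ to meet every coordinate axis. It fails for $m\ge3$, since it would force all $a_i$ to coincide. The quantity $1-V(m,\kappa)$ measures the unavoidable loss. We prove that, up to absolute constant factors,

$$1-V(m,\kappa)\asymp\min\Big\{1,\frac{m^2}{\kappa\log(\kappa m)}\Big\}$$

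for all sufficiently large $m$ and $1\le\kappa\le\exp(m^{1/3})$.

Solutions on a prescribed ray are called exact Pareto optimal by Mahapatra and Rajan [8], whose term we borrow. Ishibuchi et al. [7] demonstrated the computational effects of rays that miss the front, using particular shapes such as inverted simplices. For strongly convex problems, the parametrization by weighted sums has been studied by Hamada et al. [6], and by Roy, So and Ma [10] under the Hessian bounds used here. The classical bound on support constraints of random convex programs [2] depends on the number of variables. We know of no earlier bound on $|W|$ in terms of $m$ and $\kappa$.

Two ideas come from other fields. Section 4 expresses a count of active constraints as a divergence, as is done for degrees of freedom in statistics, and uses the second-order Stein identity. For both see Bellec and Zhang [1]. Section 5 uses one variable for each subset of criteria, a device modelled on the counterexamples of Shalev-Shwartz et al. [11] in stochastic convex optimization.

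Throughout, $c$ and $C$ are positive absolute constants whose values may change. We often use the fact that normalizing $m$ independent standard exponential variables gives the uniform distribution on $\Lambda$.

## 2 Multipliers for the Apportioned Balance Number

Consider a $\kappa$-conditioned problem. Subtracting constants and scaling all objectives by the same factor does not change $W$, so we assume $c^0=0$ and $\mu=2$. Put

$$B_i(x',x)=f_i(x')-f_i(x)-\langle\nabla f_i(x),x'-x\rangle .$$

The standard inequalities for smooth, strongly convex functions [9, Section 2.1] are

$$B_i(x',x)\ge\|x'-x\|^2,\qquad B_i(x',x)\ge\frac{\|\nabla f_i(x')-\nabla f_i(x)\|^2}{4\kappa}. \tag{3}$$

Taking $a_i$ as the base point gives

$$\|x-a_i\|^2\le f_i(x),\qquad \|\nabla f_i(x)\|^2\le4\kappa f_i(x). \tag{4}$$

Problem (2) has a unique solution $x(\lambda)$, which is continuous in $\lambda$ by uniqueness and compactness. Put $\phi(\lambda)=1/\eta_0(\lambda)$, so that $\phi(\lambda)f_i(x(\lambda))\le\lambda_i$. Criterion $i$ is *tight* if equality holds. The number $k(\lambda)$ of tight criteria does not change when $\lambda$ is scaled.

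**Lemma 1** *Let $\lambda$ be positive, $x=x(\lambda)$ and $\phi=\phi(\lambda)$.*

1. *The vector $\lambda$ is exact if and only if $k(\lambda)=m$.*
2. *There is $v\ge0$, supported on the tight criteria, such that $v^\top\lambda=\phi$ and $x$ minimizes $\sum_jv_jf_j$ on $X$. For every positive $\lambda'$, with $x'=x(\lambda')$ and $\phi'=\phi(\lambda')$,*

$$\phi+v^\top(\lambda'-\lambda)-\phi'\ \ge\ \phi'\sum_jv_jB_j(x',x). \tag{5}$$

**Proof:**
By uniqueness of $x$, the vector $f(x)$ is a balance point. Since $f(x)\le\eta_0(\lambda)\lambda$, the right side is a balance point exactly when equality holds.

The optimality condition for (2) gives a nonzero $v\ge0$, supported on the tight criteria, with $\langle\sum_jv_j\nabla f_j(x),z-x\rangle\ge0$ for all $z\in X$. Scale it so that $\sum_jv_jf_j(x)=1$. Then $v^\top\lambda=\phi$ and

$$v^\top\lambda'\ge\phi'\sum_jv_jf_j(x')\ge\phi'\Big(1+\sum_jv_jB_j(x',x)\Big).$$

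This is (5). □

In particular $\phi$ is concave and nondecreasing, with supergradient $v$. Thus $v_i=\partial_i\phi$ wherever this derivative exists.

**Remark 1** The second condition of Definition 2 cannot be dropped. Take $X=\Lambda$ and $f_i(x)=x_i+\varepsilon\|x\|^2$, so that the first condition holds with $\kappa=1$. For fixed positive $\lambda\in\Lambda$ we have $x(\lambda)\to\lambda$ as $\varepsilon\to0$. Once $x(\lambda)$ is positive, optimality says that $v+2\varepsilon(\sum_jv_j)x(\lambda)$ has equal components. For small $\varepsilon$ this forces $v>0$, so $\lambda$ is exact. Hence $|W|\to1$.

## 3 Balance Points and Weighted Sums – A Volume Bound

In this section we determine the order of $V(m,\kappa)$ for fixed $\kappa$.

**Theorem 1** *For all $m\ge2$ and $\kappa\ge1$,*

$$V(m,\kappa)\le\Big(\frac{2\kappa}{m-1}\Big)^{m-1}.$$

**Proof:**
For nonzero $w\ge0$, let $z(w)$ minimize $\sum_iw_if_i$ on $X$. Put $\eta(w)=f(z(w))$ and $S(w)=\sum_i\eta_i(w)>0$. Convexity and uniqueness give $\Upsilon=\eta(\Lambda)$. Up to the boundary of $\Lambda$, the set $W$ is therefore the image of $\Lambda$ under $\Psi=\eta/S$.

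Adding the optimality conditions for $w$ and $w'$ and using strong convexity gives

$$2\Big(\sum_iw_i'\Big)\|z(w')-z(w)\|\le\Big\|\sum_i(w_i'-w_i)\nabla f_i(z(w))\Big\|. \tag{6}$$

So $\Psi$ is Lipschitz on $\Lambda$. The map $\eta$ is homogeneous of degree zero and is the gradient of the concave function $w\mapsto\min_X\sum_iw_if_i$. At almost every $w\in\Lambda$, the matrix $M=-D\eta(w)$ thus exists, is symmetric positive semidefinite, and satisfies $Mw=0$. By (6) and (4),

$$M_{ii}\le\tfrac12\|\nabla f_i(z(w))\|^2\le2\kappa\eta_i. \tag{7}$$

The adjugate of $M$ has the form $\alpha ww^\top$ with $\alpha\ge0$.

The extension $w\mapsto(\mathbf 1^\top w)\eta(w)/S(w)$ of $\Psi$ preserves the sum of the coordinates. Its Jacobian determinant on $\Lambda$ therefore equals that of $\Psi$. Its derivative there is $(\eta r^\top-M)/S$, where $r=\mathbf 1+M\mathbf 1/S$. Since $r^\top w=1$, the rank-one determinant formula shows that the absolute Jacobian is

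$$J(w)=\frac{\alpha\,w^\top\eta}{S^m}. \tag{8}$$

Suppose first that $\eta>0$. Put $\Pi=\prod_i\eta_i$ and $\Pi'=\sum_i\prod_{j\ne i}\eta_j$. The matrix $(M_{ij}/\sqrt{\eta_i\eta_j})$ is singular and positive semidefinite, with trace at most $2\kappa m$. Its principal minors of order $m-1$ sum to the product of its $m-1$ largest eigenvalues. The inequality of arithmetic and geometric means gives

$$\frac{\alpha}{\Pi}\sum_iw_i^2\eta_i\le\Big(\frac{2\kappa m}{m-1}\Big)^{m-1}.$$

Two applications of the Cauchy–Schwarz inequality give

$$w^\top\eta=(w^\top\eta)(w^\top\mathbf 1)\le\Big(\sum_iw_i^2\eta_i\Big)\sqrt{S\,\Pi'/\Pi}.$$

By Maclaurin's inequalities, $\Pi\le(S/m)^m$ and $\Pi'\le m(S/m)^{m-1}$. Hence

$$\alpha\,w^\top\eta\le\Big(\frac{2\kappa m}{m-1}\Big)^{m-1}\sqrt{S\,\Pi\,\Pi'}\le\Big(\frac{2\kappa}{m-1}\Big)^{m-1}S^m .$$

If some $\eta_i=0$, apply this calculation to $\eta+\varepsilon\mathbf 1$, which still satisfies (7), and let $\varepsilon\to0$. The theorem follows from (8) and the area formula. □

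**Example 1** We show that for $m\ge8\kappa$,

$$V(m,\kappa)\ge e^{-7\kappa}\Big(\frac{2\kappa}{m-1}\Big)^{m-1}.$$

Let $X=[0,1]^m$ and $f_i(x)=\kappa(x_i-1)^2+\sum_{j\ne i}x_j^2$. For $w\in\Lambda$ put $t_j=1+(\kappa-1)w_j$. Then $z_j(w)=\kappa w_j/t_j$. Distinct weights give distinct unique minimizers, hence distinct balance points, which lie on distinct rays. So $\Psi$ is injective.

Put $R=I-w\mathbf 1^\top$. The gradients $\nabla f_i(z(w))$ are the columns of $G=-2\kappa\operatorname{diag}(1/t_j)R$, and the weighted sum has Hessian $H=2\operatorname{diag}(t_j)$. Implicit differentiation gives

$$M=G^\top H^{-1}G=R^\top\operatorname{diag}(2\kappa^2/t_j^3)\,R.$$

The adjugate of $R$ is $w\mathbf 1^\top$, so

$$\alpha=\sum_i\prod_{j\ne i}\frac{2\kappa^2}{t_j^3}\ge m(2\kappa^2)^{m-1}e^{-3(\kappa-1)}.$$

Moreover,

$$w^\top\eta=\kappa\sum_j\frac{w_j(1-w_j)}{t_j}\ge\kappa(1-\kappa\|w\|^2),\qquad S\le m\kappa(1+\kappa\|w\|^2).$$

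The mean of $\|w\|^2$ on $\Lambda$ is $2/(m+1)$, so $\|w\|^2\le4/m$ on at least half of $\Lambda$. There (8) gives $J\ge\frac12e^{3-7\kappa}(2\kappa/m)^{m-1}$. The claim follows because $(m/(m-1))^{m-1}\le e$ and $e^2>4$.

## 4 The Number of Tight Criteria

Theorem 1 says nothing once $2\kappa\ge m-1$. A different obstruction persists much longer. By (4), one small weight confines $x(\lambda)$ to a small ball, and we show that few criteria can follow their weights within this ball.

We need two integration by parts formulas. The second is the second-order Stein identity for the exponential density, compare [1, Section 2.4]. We write $H^1$ for the Sobolev space of square integrable functions with square integrable first derivatives.

**Lemma 2** *Give $Q=[\sigma,b]^{m-1}$ the probability density proportional to $\exp(-\sum_{i<m}\lambda_i)$. Let $\chi$ be smooth with $\chi(\sigma)=\chi(b)=0$, and let $g_1,\dots,g_{m-1},y\in H^1(Q;\mathbb R^n)$. Put $u_i=\chi(\lambda_i)g_i$ and $U=\sum_{i<m}(u_i-\partial_iu_i)$. Then*

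$$\mathbb E\langle U,y\rangle=\mathbb E\sum_{i<m}\langle u_i,\partial_iy\rangle,\qquad
\mathbb E\|U\|^2=\mathbb E\sum_{i,j<m}\langle\partial_ju_i,\partial_iu_j\rangle .$$

**Proof:**
By density we may assume that $g_i$ and $y$ are smooth. The first formula is integration by parts. With $D_i=1-\partial_i$, two integrations by parts give

$$\mathbb E\langle D_iu_i,D_ju_j\rangle=\mathbb E\langle u_i,D_j\partial_iu_j\rangle=\mathbb E\langle\partial_ju_i,\partial_iu_j\rangle .$$

The last step has no boundary term. On the faces $\lambda_j\in\{\sigma,b\}$ we have $\partial_iu_j=0$ if $i\ne j$, and $u_i=0$ if $i=j$. □

**Proposition 1** *Consider a $\kappa$-conditioned problem and let $0<\sigma\le1$. Let $\lambda_m=\sigma$, and let $\lambda_i-\sigma$, $i<m$, be independent standard exponential variables. Then*

$$\mathbb E\,k(\lambda)\le C\Big(1+m\sigma+\sqrt{\sigma\kappa m\log(\kappa m/\sigma)}\Big).$$

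**Proof:**
Put $b=m+2$. Some $\lambda_i$ exceeds $b$ with probability at most $me^{-m}$, and this event contributes at most $m^2e^{-m}\le1$ to $\mathbb E\,k$. We may therefore use the distribution on $Q$ from Lemma 2. Its coordinates are independent, with densities at most $2e^{-(t-\sigma)}\le2$. Define

$$\varepsilon=\frac1{\kappa mb},\qquad \omega_j=v_j+\varepsilon\phi,\qquad T=\log\Big(1+\frac1{\varepsilon\sigma}\Big).$$

Then $1\le T\le C\log(\kappa m/\sigma)$. We write $x=x(\lambda)$ and $H_j=\nabla^2f_j(x)$. Derivatives $\partial_i$ are taken with respect to $\lambda_i$, $i<m$.

*1. Regularity.* The function $\phi$ is positive and Lipschitz on $Q$. From $v^\top\lambda=\phi$ we have $\sum_jv_j\ge\phi/b$ and $v_i\le\phi/\lambda_i$.

Let $\lambda'=\lambda+he_i$ with $h>0$, and let $v'$ be its multiplier. By concavity, the left side of (5) is at most $h(v_i-v_i')$. With (3) we obtain

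$$\frac{\|x'-x\|^2}{h}\le\frac{b}{\min_Q\phi^2}\,(v_i-v_i').$$

The right side telescopes over any partition of a segment in direction $e_i$. By F. Riesz's criterion, $x$ is absolutely continuous on every such segment, with $\int\|\partial_ix\|^2d\lambda_i$ uniformly bounded. Thus $x\in H^1(Q;\mathbb R^n)$.

*2. Derivative estimates.* By concavity, $q_i=-\partial_i^2\phi\ge0$ exists almost everywhere, and there the left side of (5) is $\frac12q_ih^2+o(h^2)$. Divide by $h^2$ and let $h\to0$. The two inequalities in (3) give, almost everywhere,

$$\phi^2\|\partial_ix\|^2\le\frac b2\,q_i,\qquad \phi\sum_jv_j\|H_j\partial_ix\|^2\le2\kappa q_i .$$

Since $\|H_j\|\le2\kappa$, the choice of $\varepsilon$ yields

$$\phi\sum_j\omega_j\|H_j\partial_ix\|^2\le4\kappa q_i. \tag{9}$$

Fix all coordinates except $\lambda_i$, and let $\phi_0$ be the value of $\phi$ at $\lambda_i=\sigma$. Along this segment $\phi\ge\phi_0$, while $v_i$ is nonincreasing with values in $[0,\phi_0/\sigma]$. The integral of the derivative of a nondecreasing function is at most its total increase. Applying this to $-\log(v_i+\varepsilon\phi_0)$ gives $\int_\sigma^b(q_i/\omega_i)\,d\lambda_i\le T$. Also $\int_\sigma^b(v_i/\phi)\,d\lambda_i\le\log(b/\sigma)\le T$. Therefore

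$$\mathbb E\frac{q_i}{\omega_i}\le2T,\qquad \mathbb E\frac{v_i}{\phi}\le2T. \tag{10}$$

*3. The second moment.* Choose a smooth $\chi:[\sigma,b]\to[0,1]$ that vanishes at the endpoints and equals 1 on $[2\sigma,b-1]$. We can require $|\chi'|\le2/\sigma$ on $[\sigma,2\sigma]$ and $|\chi'|\le2$ on $[b-1,b]$. Then

$$\mathbb E[\lambda_i\chi'(\lambda_i)^2]\le12+8be^{-m}\le C.$$

We use Lemma 2 with $g_i=\sqrt\phi\,\nabla f_i(x)$. By (4), $\|g_i\|^2\le4\kappa\lambda_i$. We have

$$\partial_ju_i=\delta_{ij}\chi'(\lambda_i)g_i+\chi(\lambda_i)\frac{v_j}{2\phi}g_i+\chi(\lambda_i)\sqrt\phi\,H_i\partial_jx .$$

Apply the weighted inequality

$$2\langle\partial_ju_i,\partial_iu_j\rangle\le\frac{\omega_i}{\omega_j}\|\partial_ju_i\|^2+\frac{\omega_j}{\omega_i}\|\partial_iu_j\|^2$$

and sum over $i,j<m$. For the second term of $\partial_ju_i$ use $v_j\le\omega_j$ and $\sum_i\omega_i\lambda_i\le2\phi$. For the third use (9). The result is

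$$\sum_{i,j<m}\langle\partial_ju_i,\partial_iu_j\rangle
\le\sum_{i,j<m}\frac{\omega_i}{\omega_j}\|\partial_ju_i\|^2
\le3\kappa\sum_{j<m}\Big(4\lambda_j\chi'(\lambda_j)^2+\frac{2v_j}{\phi}+\frac{4q_j}{\omega_j}\Big).$$

By Lemma 2 and (10),

$$\mathbb E\|U\|^2\le C\kappa mT. \tag{11}$$

*4. Counting tight criteria.* Let $\tau_i$ be the indicator that criterion $i$ is tight. Almost everywhere,

$$\partial_i\big(\phi f_i(x)\big)=\tau_i .$$

Indeed, at a tight point the nonpositive function $\phi f_i(x)-\lambda_i$ has a maximum. At a point that is not tight, a small change of $\lambda_i$ changes neither $x$ nor $\phi$.

Put $y=\sqrt\phi\,(x-a_m)$. By (4), $\|y\|^2\le\phi f_m(x)\le\sigma$. The product rule gives

$$\tau_i=v_if_i(x)+\langle g_i,\partial_iy\rangle-\frac{v_i}{2\phi}\langle g_i,y\rangle .$$

Multiply by $\chi(\lambda_i)$, sum over $i<m$, and take expectations. The first terms contribute at most 1. By Lemma 2 and (11), the second terms contribute $\mathbb E\langle U,y\rangle\le C\sqrt{\sigma\kappa mT}$. The third terms contribute at most

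$$\sqrt{\kappa\sigma}\ \mathbb E\sum_{i<m}\frac{v_i\sqrt{\lambda_i}}{\phi}
\le\sqrt{\kappa\sigma}\ \mathbb E\Big(\sum_{i<m}\frac{v_i}{\phi}\Big)^{1/2}\le\sqrt{2\sigma\kappa mT},$$

where we used Cauchy–Schwarz, $v^\top\lambda=\phi$ and (10).

It remains to count criterion $m$ and the indices with $\chi(\lambda_i)<1$. Their expected number is at most $1+2m\sigma+2me^{-m}$. □

**Theorem 2** *For every $\kappa$-conditioned problem and $\lambda$ uniform on $\Lambda$,*

$$\mathbb E\,k(\lambda)\le C\sqrt{\kappa\log m}.$$

*In particular, $V(m,\kappa)\le C\sqrt{\kappa\log m}\,/m$.*

**Proof:**
Since $k\le m$, we may assume $\kappa\le m^2$. Take independent standard exponential weights and let $\sigma$ be their minimum. Then $m\sigma$ is standard exponential. Given $\sigma$ and its index, the other weights are distributed as in Proposition 1. The event $\sigma>1$ has probability $e^{-m}$. Since $t\log(1/t)\le1$ for $t>0$,

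$$\mathbb E\big[m\sigma\log(\kappa m/\sigma)\,\mathbf 1_{\sigma\le1}\big]\le\log(\kappa m^2)+1\le C\log m .$$

Proposition 1 and Jensen's inequality prove the first claim. The second follows from $m|W|\le\mathbb E\,k$. □

## 5 The Almost Exhaustive Balance Set

We now construct problems which show that the logarithm in Theorem 2 is needed. Put $K=\kappa-1$, and suppose that $m$ and a real parameter $d$ satisfy

$$m\ge3,\qquad d\ge1,\qquad d^3\le m/2,\qquad K\ge d\,e^{3d}m^{3/2}. \tag{12}$$

Let $A$ range over the nonempty subsets of $\{1,\dots,m\}$. Define a probability distribution $\pi$ by

$$\pi(A)\ \propto\ \frac{(d^3/m)^{|A|-1}}{((|A|-1)!)^2}.$$

It satisfies

$$\pi(A\cup\{i\})=\frac{d^3}{m|A|^2}\,\pi(A)\qquad(i\notin A) \tag{13}$$

and

$$\sum_{A\ni i}\pi(A)\le\pi(\{i\})\sum_{t\ge0}\Big(\frac{d^t}{t!}\Big)^3\le e^{3d}\pi(\{i\}). \tag{14}$$

The sets avoiding $i$ have total mass $\rho\ge1/2$. Indeed, $\pi(\{i\})\le\rho/2$ because $m\ge3$, and by (13) the other sets containing $i$ have mass at most $\rho/2$.

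Introduce one variable $x_A$ for each $A$, with the Euclidean norm $\|x\|_\pi^2=\sum_A\pi(A)x_A^2$. The decision space is the hyperplane $\sum_A\pi(A)x_A=1$, identified isometrically with $\mathbb R^{2^m-2}$. On it $\|x\|_\pi\ge1$. Let $X$ be its nonnegative part, and put

$$f_i(x)=\|x\|_\pi^2+K\sum_{A\ni i}\pi(A)x_A^2. \tag{15}$$

The Hessians lie between $2I$ and $2\kappa I$. For $w\in\Lambda$, the minimizer of $\sum_iw_if_i$ on the hyperplane satisfies

$$x_A\ \propto\ \frac1{1+Kw(A)},\qquad w(A)=\sum_{i\in A}w_i, \tag{16}$$

and lies in $X$. In particular, the individual minimizers lie in $X$ and are distinct. So the problem is $\kappa$-conditioned.

We do not subtract the individual minima here. Testing the vector $x_A=\mathbf 1_{i\notin A}/\rho$ shows that $1\le c_i^0\le2$.

For the point (16), define a probability distribution and its marginals by

$$\nu(A)=\frac{\pi(A)x_A^2}{\|x\|_\pi^2},\qquad p_i=\sum_{A\ni i}\nu(A).$$

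The scaled deviations $\zeta_i=(f_i(x)-c_i^0)/\|x\|_\pi^2$ then satisfy

$$\zeta_i\ge0,\qquad |\zeta_i-Kp_i|\le1. \tag{17}$$

For any distribution on nonempty sets, the marginals have Euclidean norm at least $1/\sqrt m$. The purpose of $\pi$ is to gain a factor of order $d$ for all $w$ simultaneously.

**Lemma 3** *Under (12), every $w\in\Lambda$ gives $\|p\|\ge d/(4\sqrt m)$.*

**Proof:**
By symmetry assume $w_1\le\dots\le w_m$. Write $s=|A|$ and $N=\max A$. There are $N-s$ indices $i\le N$ outside $A$. Each satisfies $w(A\cup\{i\})\le2w(A)$, so by (13) and (16),

$$\frac{\nu(A\cup\{i\})}{s+1}\ge\frac{d^3}{8ms^3}\,\nu(A).$$

Sum over these pairs $(A,i)$. A set of size $s+1$ occurs at most $s+1$ times, so the left sides sum to at most 1. Hence

$$\mathbb E_\nu\frac{N}{ms^3}\le\frac8{d^3}+\frac1m\le\frac9{d^3}.$$

For $Y=s(m/N)^{1/3}$ this says $\mathbb E_\nu Y^{-3}\le9/d^3$. By Jensen's inequality, $\mathbb E_\nu Y\ge d/9^{1/3}$. On the other hand $Y\le\sum_{i\in A}(m/i)^{1/3}$, and therefore

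$$\mathbb E_\nu Y\le\sum_ip_i(m/i)^{1/3}\le\sqrt{3m}\,\|p\|.$$

Finally, $9^{1/3}\sqrt3<4$. □

**Proposition 2** *Assume (12) and put $\theta=16\sqrt m/(Kd)$. In problem (15), every positive $\lambda$ with $\min_i\lambda_i\ge\theta\|\lambda\|$ is exact. If the $\lambda_i$ are independent exponential variables with rates in $[1,2]$, then*

$$\mathbb P(\lambda\text{ is not exact})\le\frac{64\,m^2}{Kd}.$$

**Proof:**
By (12), $\theta\sqrt m\le1$. Let $w\in\Lambda$ be the normalized multiplier from Lemma 1. Then $x(\lambda)$ is the point (16). It suffices to show $w>0$, since then all criteria are tight.

Suppose $w_i=0$, and choose $j$ with $w_j\ge1/m$. The vector $\zeta$ is bounded above by a multiple of $\lambda$, with equality in coordinate $j$. So $\zeta_j\ge\theta\|\zeta\|$. Lemma 3 gives $\theta K\|p\|\ge4$, and (17) now yields

$$Kp_j\ge\theta\big(K\|p\|-\sqrt m\big)-1\ge\theta K\|p\|-2\ge\tfrac12\theta K\|p\|.$$

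Thus $p_j\ge\theta p_i/2$.

However, every set containing $j$ has $1+Kw(A)\ge K/m$, whereas $1+Kw(\{i\})=1$. By (14), (16) and (12),

$$p_j\le e^{3d}\Big(\frac mK\Big)^2\nu(\{i\})\le\frac{\sqrt m}{Kd}\,p_i=\frac{\theta}{16}\,p_i .$$

This is a contradiction, because $p_i>0$.

For the probability bound, note that $\lambda_i<\theta\|\lambda\|$ implies

$$\lambda_i<\frac{\theta}{\sqrt{1-\theta^2}}\Big(\sum_{l\ne i}\lambda_l^2\Big)^{1/2}.$$

The density of $\lambda_i$ is at most 2, each $\mathbb E\lambda_l^2$ is at most 2, and $\theta^2\le1/3$. By independence, this event has probability at most $4\theta\sqrt m$. Summing over $i$ completes the proof. □

The two bounds now combine to give the main result.

**Theorem 3** *There are absolute constants $c,C,m_0>0$ such that, for $m\ge m_0$ and $1\le\kappa\le\exp(m^{1/3})$,*

$$c\,\min\Big\{1,\frac{m^2}{\kappa\log(\kappa m)}\Big\}\ \le\ 1-V(m,\kappa)\ \le\ C\,\min\Big\{1,\frac{m^2}{\kappa\log(\kappa m)}\Big\}.$$

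*The left inequality holds for $m\ge m_0$ and every $\kappa\ge1$.*

**Proof:**
Put $\ell=\log(\kappa m)$, which is at least 1 for $m\ge3$.

*1. The left inequality.* Consider any $\kappa$-conditioned problem. Take independent standard exponential weights with minimum $\sigma$. For a constant $0<\delta<1$ put

$$\sigma_0=\delta\min\Big\{\frac1m,\frac m{\kappa\ell}\Big\}.$$

Then $\kappa m/\sigma_0\le(\kappa m)^3/\delta$. The function $\sigma\log(\kappa m/\sigma)$ is increasing on $(0,\sigma_0]$. For $\sigma\le\sigma_0$, Proposition 1 therefore gives

$$\mathbb E[k\mid\sigma]\le C\Big(2+m\sqrt{\delta\,(3+\log(1/\delta))}\Big).$$

Choose $\delta$ small and $m_0$ large, so that this is at most $m/2$. Given any $\sigma\le\sigma_0$, the vector $\lambda$ is then exact with probability at most $1/2$. Consequently

$$1-|W|\ge\tfrac12\big(1-e^{-m\sigma_0}\big)\ge\tfrac14m\sigma_0 .$$

*2. The right inequality.* It is trivial unless $\kappa\ell\ge m^2$. In that case $K\ge m^{15/8}$ for large $m$. Choose $d=\frac1{20}\log K$. Then $d\ge1$ and $d\ge c\ell$ for large $m$, and $d^3\le m/2$ because $\kappa\le\exp(m^{1/3})$. Furthermore,

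$$d\,e^{3d}m^{3/2}\le e^{4d}K^{4/5}=K.$$

So (12) holds, and Proposition 2 gives $1-|W|\le64m^2/(Kd)\le Cm^2/(\kappa\ell)$. □

**Corollary 1** *Fix $0<\gamma<1$. As $m\to\infty$,*

$$\inf\{\kappa:V(m,\kappa)\ge\gamma\}=\Theta\Big(\frac{m^2}{\log m}\Big),$$

*with constants depending only on $\gamma$.*

**Proof:**
Theorem 2 shows that $\kappa\ge c\gamma^2m^2/\log m$ is necessary. By Theorem 3, $\kappa=Cm^2/((1-\gamma)\log m)$ is sufficient for large $m$. □

The construction also applies when there are too many criteria for $|W|$ to be large.

**Corollary 2** *For $m\ge3$ and $2\le\kappa\le m^2/\log m$, some $\kappa$-conditioned problem satisfies $\mathbb E\,k(\lambda)\ge c\sqrt{\kappa\log\kappa}$ for $\lambda$ uniform on $\Lambda$. Hence, for fixed $\varepsilon>0$, the bound on $\mathbb E\,k$ in Theorem 2 has the right order when $m^\varepsilon\le\kappa\le m^2/\log m$.*

**Proof:**
For bounded $\kappa$ it is enough that $k\ge1$. For large $\kappa$ put $m'=\lfloor\delta\sqrt{\kappa\log\kappa}\rfloor$ and $d=\frac1{20}\log K$, where $\delta$ is a small absolute constant. Then $m'\le m$, condition (12) holds with $m'$ in place of $m$, and $64m'^2/(Kd)\le1/2$.

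Take problem (15) with $m'$ criteria, and repeat each objective $\lfloor m/m'\rfloor$ or $\lceil m/m'\rceil$ times to obtain $m$ criteria. Only the smallest weight in each group matters in (2). For standard exponential weights these minima are independent and exponential, with rates in $[1,2]$ after a common scaling. By Proposition 2, $k\ge m'$ with probability at least $1/2$. □

## 6 Conclusions

With two criteria, a $\kappa$-conditioned problem realizes every proportion that a decision maker can prescribe. With $m$ criteria and fixed $\kappa$, the largest realizable fraction decays superexponentially, at the rate given by Theorem 1 and Example 1. A fixed fraction strictly between 0 and 1 first becomes possible at a condition number of order $m^2/\log m$. Far below this threshold, uniformly random proportions entered in the interactive procedure of [3] leave most of the deviation bounds slack, however many variables there are.

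Our results leave three questions open.

1. The order of $\log V(m,\kappa)$ is not determined for $\kappa$ between $m$ and $m^2/\log m$.
2. Problem (15) has $2^m-2$ variables. We do not know whether polynomially many can reach the same threshold.
3. We have assumed common Hessian bounds, which fixes the relative units of the criteria. We do not know whether the threshold changes when each objective may be scaled separately.
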